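# ON CONVERGENCE PROOFS FOR PERCEPTRONS WITH ARBITRARY CORRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rosenblatt's procedure corrects an error by adding the misclassified pattern to the weights. Here each pattern is given an arbitrary correction vector, and the worst error is corrected first. For a compact set of pattern-correction pairs in dimension $d$, this procedure terminates on every subset if and only if every set of at most $d+1$ patterns can be classified by a nonnegative combination of its own corrections. When the vectors have length at most one and every finite subset can be so classified with margin $\kappa$, the number of corrections has a bound independent of the dimension and of the number of patterns. The bound is exponential in $1/\kappa^2$, and growth exponential in $1/\kappa$ does occur. Under the same margin hypothesis, a continuous analogue solves the oblique reflection problem for a compact family of constraints.

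In dimension at least three, we also determine all additive correction rules that learn every finite separable set. Up to step lengths, those that succeed in some order are the linear maps with positive definite symmetric part. Those that succeed in every order are the symmetric ones among them.

## CONTENTS

## I INTRODUCTION

Novikoff [1] reduced the perceptron convergence theorem to a conflict between two inequalities. Separability makes the squared length of the weight vector grow quadratically, while the correction rule allows it to grow only linearly. He proposed this conflict as a principle from which further theorems might follow. The aim of this report is to find how far the hypotheses can be relaxed.

The linear bound uses the fact that the vector added to the weights is the same as the vector being tested. That identity is lost if increments are quantized, if upward and downward increments differ, or if the error is sent back through connections other than the forward ones, as in feedback alignment [2]. The effect on pattern $i$ of correcting pattern $j$ then need not equal the effect on $j$ of correcting $i$.

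We prove that convergence survives under the weakest possible hypothesis, provided that the worst error is treated first, as in Agmon's maximal residual method [3]. For compact data in finite dimension, this order succeeds on every subset whenever each finite subset can be learned in some order. The proof again opposes two inequalities, with $n\log n$ against $n$ in place of $n^2$ against $n$. We also prove a converse to the classical theorem. In dimension at least three, Rosenblatt's rule is the only additive rule that learns every finite separable set in every order, up to step lengths and a choice of inner product.

The familiar extensions of Novikoff's argument retain a potential function. See Grove, Littlestone and Schuurmans [4] and, recently, Bauschke and Tung [5]. The results closest to ours come from two other subjects. In game theory, Robinson's theorem on fictitious play [6] is, in our terms, a worst-first theorem for a skew-symmetric matrix plus a positive constant. Danskin [7] extended it to continuous games.

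In the theory of reflected paths, our hypothesis for finitely many patterns is known as the *completely-S* condition. Bernard and El Kharroubi [8] showed that it yields existence and an oscillation inequality in an orthant. Dai and Williams [9] treated polyhedra, and Williams [10] allowed perturbations. Termination for a finite training set can be deduced from this last result, and we claim no more than the observation in that case.

Those oscillation inequalities are proved by induction on the number of constraints, and their constants depend on that number. For infinitely many constraints, the results known to us assume normal reflection, as in Tanaka [11], or restrict the angles or the regularity of the directions of reflection; see, for example, Costantini [12]. Our main contribution is a bound that depends on the margin alone. It therefore applies to infinite training sets and in infinite dimension.

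## II STATEMENT OF THE THEOREM

Let $I$ be a nonempty index set, finite or not. For each $i\in I$ we are given a *pattern* $a_i$ and a *correction* $b_i$ in a real Hilbert space, and a threshold $\theta_i$. The class of the pattern is absorbed in its sign. The *deficit* of pattern $i$ at the weight vector $v$ is

$$e_i(v)=\theta_i-(a_i,v),$$

and the pattern is *in error* if $e_i(v)\ge0$.

A *worst-first run of length $n$ with tolerance $\delta\ge0$* is a sequence $v_0,\dots,v_n$ such that, for $0\le t<n$,

$$v_{t+1}=v_t+b_{i_t},\qquad e_{i_t}(v_t)\ge0,\qquad e_{i_t}(v_t)\ge e_i(v_t)-\delta\quad\text{for all } i\in I. \tag{1}$$

The system has *margin $\kappa$* if, for every finite nonempty $J\subset I$, there is a convex combination $z_J$ of the vectors $b_j$, $j\in J$, such that

$$(a_i,z_J)\ge\kappa\qquad\text{for all } i\in J. \tag{2}$$

**Theorem 1:** Suppose that $\|a_i\|\le1$ and $\|b_i\|\le1$ for all $i$, and that the system has margin $\kappa>0$. Suppose that $e_i(v_0)\le\Delta$ for all $i$, where $\Delta\ge0$. Then the length of every worst-first run from $v_0$ with tolerance $\delta$ satisfies

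$$n<\frac{2\Delta}{\kappa}+(1+\delta)K,\qquad\text{where } K=\frac{6}{\kappa}\,e^{144/\kappa^2}. \tag{3}$$

In finite dimension the margin need not be assumed. Call a finite nonempty set $J$ *solvable* if some nonnegative combination $v$ of the $b_j$, $j\in J$, has $(a_i,v)>0$ for all $i\in J$. If $J$ is not solvable, then training on $J$ from $v_0=0$ with nonnegative thresholds fails in every order.

**Corollary 1:** Suppose that the pairs $(a_i,b_i)$ form a compact subset of $\mathbb R^d\times\mathbb R^d$. The following are equivalent.

(a) Every nonempty set of at most $d+1$ patterns is solvable.

(b) The system has some margin $\kappa>0$.

(c) On every subset of $I$, for all bounded thresholds, all starting vectors and all tolerances, there is no infinite worst-first run.

The theorem also applies to a device whose responses are nonlinear in its weights, such as a smooth network of several layers. The corrections need not be gradients.

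**Corollary 2:** Let $r_1,\dots,r_N$ be differentiable functions, and $b_1,\dots,b_N$ vector fields, on a Hilbert space. Suppose that all $\nabla r_i$ and $b_i$ have length at most one and Lipschitz constant $\Lambda>0$. Suppose that, at each $v$, the system of pairs $(\nabla r_i(v),b_i(v))$ has margin $\kappa>0$. Put $n_0=\lceil8K\rceil$ and let $0<\eta\le1/(\Lambda n_0^2)$.

As long as $\min_i r_i(v)\le0$, replace $v$ by $v+\eta b_i(v)$ for a minimizing $i$. If initially $\min_i r_i\ge-\Delta$, where $\Delta\ge0$, this process stops within $4\Delta/(\kappa\eta)+n_0$ steps.

Remarks:

(1) Suppose that $b_i=a_i$, and that $(a_i,y)\ge\gamma>0$ for a unit vector $y$ and all $i$. The shortest vector $z_J$ in the convex hull of the $a_j$, $j\in J$, has $(a_i,z_J)\ge\|z_J\|^2\ge\gamma^2$ for $i\in J$. Thus the system has margin $\gamma^2$. For $v_0=0$ and a common threshold $\theta\ge 0$, the first term of (3) is the term $2\theta/\gamma^2$ of Novikoff's bound.

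(2) If $\delta>0$, or if the greatest deficit is always attained, a run can be continued until no pattern is in error. The tolerance allows the worst error to be located only roughly.

(3) Robinson's theorem for symmetric games is a special case. Let $M$ be a skew-symmetric matrix, let the $b_j$ be the coordinate vectors, and let $(a_i,b_j)=\varepsilon-M_{ij}$. With equal thresholds, worst-first selection is fictitious play. Every principal subgame has value zero, so the margin is $\varepsilon$. After rescaling, apply Theorem 1 with the current least response as threshold. The least response must exceed its current value within a bounded number of steps, so it is bounded below for all time. Hence $\max_i(Mv_n)_i\le\varepsilon n+O(1)$ for every $\varepsilon>0$.

(4) No polynomial in $1/\kappa$ can replace $K$. Let $I=\{0,\dots,2^k-1\}$ and $\kappa=1/(k+1)$, and take orthonormal vectors $u_Q$ indexed by the dyadic subintervals $Q$ of $I$. Let $b_s$ be $\sqrt\kappa$ times the sum of the $u_Q$ with $s\in Q$. Partition $\{t,\dots,2^k-1\}$ into at most $k+1$ dyadic intervals, and let $a_t$ be $\sqrt\kappa$ times the sum of the corresponding $u_Q$.

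All these vectors have length at most one. The product $(a_t,b_s)$ equals $\kappa$ if $s\ge t$ and is zero otherwise. Hence (2) holds with $z_J=b_{\max J}$. Take $v_0=0$ and strictly decreasing thresholds in $(0,\kappa)$. The run with $\delta=0$ corrects the patterns $0,1,2,\dots$ in turn. Its length is $2^{1/\kappa-1}$, although we may take $\Delta<\kappa$.

We have not closed the gap between the exponent $1/\kappa$ in this example and the exponent $1/\kappa^2$ in (3).

## III PROOF OF THEOREM

We begin with a consequence of the margin hypothesis. It is a form of a standard property of semimonotone matrices [13].

**Lemma:** Suppose that the system has margin $\kappa$. If $J$ is finite and nonempty, and $k_j>0$ for $j\in J$, then some $i\in J$ satisfies

$$\sum_{j\in J}k_j(a_i,b_j)\ge\kappa\sum_{j\in J}k_j. \tag{4}$$

*Proof.* We use induction on the size of $J$. Write $z_J=\sum p_jb_j$ as a convex combination, and let $\tau$ be the largest number for which $k'=k-\tau p$ is nonnegative. If $k'=0$, any $i\in J$ will do. Otherwise $k'$ has smaller support than $k$, so some $i$ in that support satisfies (4) for $k'$. Adding $\tau(a_i,z_J)\ge\tau\kappa$ gives (4) for $k$. ∎

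Now suppose that a run violates (3). Put

$$H=\big\lfloor2(1+\delta)e^{144/\kappa^2}\big\rfloor .$$

Since $\kappa\le1$, we have

$$n\ge\frac{2\Delta+3H}{\kappa}\ge3H. \tag{5}$$

Write $a_t$, $b_t$, $e_t$ for $a_{i_t}$, $b_{i_t}$, $e_{i_t}$, and put $m_t=e_t(v_t)$. A step changes each deficit by at most one, so $0\le m_t\le\Delta+t$. For $0\le s,t<n$ define

$$D(t,s)=m_s-e_t(v_s)+\delta .$$

By (1), $D(t,s)\ge0$. It measures how far the pattern corrected at time $t$ is from being the worst at time $s$. We shall estimate from both sides the quantity

$$X=\sum_{h=1}^{H}\frac{S_h}{(h+\delta)^2},\qquad\text{where } S_h=\sum_{t=0}^{n-1-h}D(t,t+h).$$

**The upper estimate.** Without using the margin, we show that

$$X<6n. \tag{6}$$

The thresholds cancel in the identity

$$D(t,s)+D(s,t)=(a_t-a_s,\;v_s-v_t)+2\delta .$$

Since $D(s,t)\ge0$, the right side is an upper bound for $D(t,s)$.

Set $a_t=b_t=0$ for integers $t$ outside $[0,n-1]$, and extend $v_t$ to all integers by $v_{t+1}=v_t+b_t$. Define

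$$T_h=\sum_{t\in\mathbb Z}(a_t-a_{t+h},\;v_{t+h}-v_t)=\sum_{t\in\mathbb Z}\Big(a_t,\ \sum_{j=0}^{h-1}(b_{t+j}-b_{t-1-j})\Big).$$

Outside the range $0\le t\le n-1-h$, the first sum has at most $2h$ nonzero terms, each of absolute value at most $h$. Therefore

$$S_h\le T_h+2h^2+2\delta n. \tag{7}$$

The map taking the sequence $(b_t)$ to the sequence $\sum_{j<h}(b_{t+j}-b_{t-1-j})$ is a convolution. At frequency $2x$, $0<x<\pi$, its Fourier multiplier is

$$2\sum_{j=0}^{h-1}\sin\big((2j+1)x\big)=\frac{2\sin^2(hx)}{\sin x},$$

apart from a factor of modulus one. The sum of these multipliers with weights $(h+\delta)^{-2}$ therefore has modulus at most

$$\frac{2}{\sin x}\sum_{h=1}^{\infty}\frac{\sin^2(hx)}{h^2}=\frac{x(\pi-x)}{\sin x}\le\pi .$$

By Parseval's identity and the Cauchy-Schwarz inequality,

$$\sum_{h=1}^H\frac{T_h}{(h+\delta)^2}\le\pi\Big(\sum_t\|a_t\|^2\Big)^{1/2}\Big(\sum_t\|b_t\|^2\Big)^{1/2}\le\pi n .$$

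Also $\delta\sum_{h\ge1}(h+\delta)^{-2}\le1$. Thus (7) gives $X\le\pi n+2H+2n$, and (6) follows from (5).

**The lower estimate.** We next show that the margin hypothesis forces

$$X\ge\frac{\kappa^2n}{24}\,\log\frac{H+1}{2(1+\delta)} . \tag{8}$$

Fix $1\le\ell\le H$ and $0\le s<n-\ell$, and consider the window of times $s,\dots,s+\ell-1$. For $t$ in this window put

$$g_t=(a_t,\;v_{s+\ell}-v_s)=\sum_{u=s}^{s+\ell-1}(a_t,b_u).$$

Since $e_t(v_{s+\ell})=e_t(v_s)-g_t\le m_s+\delta-g_t$, we have

$$D(t,s+\ell)\ge g_t+m_{s+\ell}-m_s. \tag{9}$$

Remove the times from the window one by one, as follows. When $j$ of them have been removed, apply the Lemma to the patterns corrected at the remaining times, weighted by their multiplicities. It gives a remaining time $t$ for which the sum of $(a_t,b_u)$ over the remaining $u$ is at least $\kappa(\ell-j)$. The removed times contribute at least $-j$ to $g_t$, so

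$$g_t\ge\kappa\ell-2j .$$

This $t$ is removed next. Using (9) and $D\ge0$, we obtain

$$\sum_{t=s}^{s+\ell-1}D(t,s+\ell)\ge F(\kappa\ell+m_{s+\ell}-m_s),\qquad F(x)=\sum_{j=0}^{\ell-1}\max(x-2j,\,0). \tag{10}$$

The function $F$ is convex and nondecreasing. Comparison with an integral shows that $F(x)\ge x^2/4$ for $0\le x\le2\ell$.

Now let $s$ vary. By telescoping, and then by (5),

$$\sum_{s=0}^{n-\ell-1}(m_{s+\ell}-m_s)\ge-\sum_{s=0}^{\ell-1}m_s\ge-\ell(\Delta+\ell)\ge-\frac{\kappa\ell}{2}(n-\ell).$$

The argument of $F$ in (10) therefore has mean at least $\kappa\ell/2$. When (10) is summed over $s$, the terms on the left are distinct terms of $S_1+\dots+S_\ell$. Jensen's inequality and $n-\ell\ge2n/3$ give

$$S_1+\dots+S_\ell\ge(n-\ell)\frac{\kappa^2\ell^2}{16}\ge\frac{\kappa^2n}{24}\sum_{h=1}^{\ell}(2h-1).$$

This holds for every $\ell\le H$. The weights $(h+\delta)^{-2}$ are positive and decreasing, so summation by parts yields

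$$X\ge\frac{\kappa^2n}{24}\sum_{h=1}^{H}\frac{2h-1}{(h+\delta)^2}\ge\frac{\kappa^2n}{24}\sum_{h=\lceil1+\delta\rceil}^{H}\frac1{h+\delta}.$$

Comparing the last sum with an integral proves (8).

By the choice of $H$, the right side of (8) exceeds $6n$. This contradicts (6), and Theorem 1 is proved. ∎

**Proof of Corollary 1.** After rescaling, (b) implies (c) by Theorem 1. To obtain (a) from (c), train on the given finite set from $v_0=0$, with zero thresholds, until the run stops.

Suppose that (b) fails. For each positive integer $k$ there is then a finite set for which (2) is impossible with $\kappa=1/k$. By the minimax theorem, some convex combination $x_k$ of its patterns has $(x_k,b_j)<1/k$ for all its corrections. By Carathéodory's theorem, $x_k$ can be written with $d+1$ of these patterns, allowing repetitions.

Pass to a subsequence along which the $d+1$ pairs and their coefficients converge. We obtain a set $J$ of at most $d+1$ indices, and a convex combination $x$ of its patterns, such that $(x,b_j)\le0$ for all $j\in J$. A vector $v$ solving $J$ would have both $(x,v)>0$ and $(x,v)\le0$. Thus (a) fails. ∎

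**Proof of Corollary 2.** Let $v$ be a point visited by the process, and put $\mu=\min_i r_i(v)$. We claim that, in fewer than $n_0$ further steps, either the process stops or the least response exceeds $\mu+\kappa\eta n_0/4$. The corollary follows by repeated use of this claim.

Suppose that the claim is false. Apply the next $n_0$ choices of index to the linear device with corrections $\eta b_i(v)$ and responses $r_i(v)+(\nabla r_i(v),v'-v)$, starting from $v'=v$. Over these steps the two weight vectors differ by at most $\Lambda\eta^2n_0^2/2$, and the Taylor remainder obeys the same bound. The responses of the two devices therefore differ by at most $\eta$.

Give the linear device the common threshold $\mu+\kappa\eta n_0/4+\eta$, and measure weights and responses in units of $\eta$. It performs a worst-first run of length $n_0$ with tolerance 2 and initial deficits at most $\kappa n_0/4+1$. Theorem 1 gives

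$$n_0<\frac{n_0}{2}+\frac2\kappa+3K<\frac{n_0}2+4K,$$

contrary to the choice of $n_0$. ∎

## IV AN ANALOGOUS THEOREM

In continuous time, we let an outside influence move the responses, and require the corrections to keep every response nonnegative. A correction may be applied only while its own response is zero. This is the Skorokhod problem with oblique reflection.

Let $I$ be a compact metric space, and let $a_i$ and $b_i$ depend continuously on $i$ and have length at most one. Let $f$ be a continuous real function on $[0,T]\times I$ with $f(0,i)\ge0$. For a finite nonnegative Borel measure $\lambda$ on $[0,T]\times I$, put

$$v(t)=\int_{[0,t]\times I}b_j\,d\lambda(u,j),\qquad r(t,i)=f(t,i)+(a_i,v(t)).$$

We call $\lambda$ a *correction measure* for $f$ if it gives no mass to any single time, $r\ge0$ everywhere, and $r=0$ almost everywhere with respect to $\lambda$. Write

$$\omega(s,t)=\max\{\,|f(u,i)-f(s,i)|:\ s\le u\le t,\ i\in I\,\}.$$

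**Theorem 2:** Suppose that the system has margin $\kappa>0$. Then every such $f$ has a correction measure, and every correction measure satisfies

$$\lambda([s,t]\times I)\le3K\,\omega(s,t),\qquad0\le s<t\le T. \tag{11}$$

*Proof.* We first restate Theorem 1 for steps of size $h>0$. Suppose that $v_{k+1}=v_k+hb_{i_k}$, and that there are constants $c_i$ and $\varepsilon\ge0$ such that, for $0\le k<n$,

$$c_i+(a_i,v_k)\ge-\varepsilon\quad\text{for all } i,\qquad c_{i_k}+(a_{i_k},v_k)\le\varepsilon . \tag{12}$$

Then $v_k/h$ is a worst-first run for the thresholds $(\varepsilon-c_i)/h$, with $\Delta=\delta=2\varepsilon/h$. Since $4/\kappa\le K$, it follows that

$$nh\le K(h+3\varepsilon). \tag{13}$$

*The inequality.* Suppose that $L=\lambda([s,t]\times I)>0$. Divide $[s,t]$ into $n$ consecutive intervals $[s_k,s_{k+1}]$, each of mass $h=L/n$. Draw $(t_k,i_k)$ independently from the normalized restrictions of $\lambda$ to these intervals, and set

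$$v_k=v(s)+h\sum_{j<k}b_{i_j}.$$

The differences $v_k-v(s_k)$ form a martingale, and Doob's inequality bounds the expectation of their greatest squared length by $4nh^2$. Hence there is a draw for which $r(t_k,i_k)=0$ and $\|v_k-v(t_k)\|\le3h\sqrt n$ for every $k<n$.

Condition (12) then holds with $c_i=f(s,i)$ and $\varepsilon=\omega(s,t)+3h\sqrt n$. Letting $n\to\infty$ in (13) gives (11).

*Existence.* Given $h>0$, partition $[0,T]$ so finely that each $f(\cdot,i)$ varies by at most $h$ on each cell. At each partition time, make worst-first corrections of size $h$ until no response is negative. The responses are at least $-h$ beforehand. By Theorem 1 with $\Delta=1$ and $\delta=0$, fewer than $2K$ corrections are needed at each partition time. The responses therefore never fall below $-3Kh$.

Let $\lambda_h$ place mass $h$ at the time and index of each correction. The corrections made during $[s,t]$ satisfy (12) with $c_i=f(s,i)$ and $\varepsilon=\omega(s,t)+3Kh$. Consequently

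$$\lambda_h([s,t]\times I)\le3K\omega(s,t)+O(h), \tag{14}$$

uniformly in $s$ and $t$.

Along a sequence $h\to0$, the measures $\lambda_h$ converge weakly to a measure $\lambda$. By (14), $\lambda$ gives no mass to any single time, so the associated responses $r_h$ converge pointwise to $r$. The convergence is uniform, by (14) and the uniform continuity of $f$ and of $i\mapsto a_i$.

We have $r_h\ge-h$ everywhere, and $r_h\le2Kh$ on the support of $\lambda_h$. Therefore $r\ge0$ and $\int r\,d\lambda\le0$, so $\lambda$ is a correction measure. ∎

Remarks:

(1) The left side of (11) bounds the length of the curve $v$ over $[s,t]$. For finite $I$, (11) is an oscillation inequality of the kind in [8–10], with a constant independent of the number of constraints. We make no assertion of uniqueness.

(2) The margin hypothesis is necessary. Suppose that every admissible $f$ on $[0,1]\times I$ has a correction measure of mass at most $C\omega(0,1)$. Given a finite nonempty $J$, take $f(t,i)=-t+M\operatorname{dist}(i,J)$ with $M>0$. The measure has mass at most $C$ and uses only indices within distance $(1+C)/M$ of $J$. As $M\to\infty$, a subsequence of its marginals on $I$ converges to weights $k_j$ on $J$. These satisfy $\sum k_j\le C$ and $(a_i,\sum k_jb_j)\ge1$ for $i\in J$. Thus the system has margin $1/C$.

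## V GEOMETRICAL INTERPRETATION

Let $C$ be the cone generated by a finite set of patterns, and $B$ the cone generated by their corrections. For nonzero patterns, solvability means that $B$ meets the interior of the dual cone $C^*$. In the classical case $B=C$, and Novikoff observed that this overlap occurs whenever the patterns are separable. Corollary 1 shows that overlap for all subsets is enough by itself to make worst-first correction terminate. We now determine the rules for which it always occurs.

Let $\Sigma$ be the unit sphere of $\mathbb R^d$. A *rule* is any map $\varphi:\Sigma\to\mathbb R^d$; no continuity is assumed. Fix $\theta\ge0$. When a pattern $w$ is presented and $(w,v)\le\theta$, the rule replaces $v$ by $v+\varphi(w)$. A finite set $W\subset\Sigma$ is *separable* if some $y$ has $(w,y)>0$ for all $w\in W$.

**Theorem 3:** Let $d\ge3$. The following conditions on a rule $\varphi$ are equivalent.

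(i) For every finite separable $W$, some sequence of corrections leads from $v_0=0$ to a vector with no errors on $W$.

(ii) For every finite separable $W$ and every $v_0$, worst-first correction terminates.

(iii) $\varphi(w)=c(w)Aw$, where $c(w)>0$ and $A$ is a linear map with $(x,Ax)>0$ for all $x\ne0$.

Moreover, the rule makes only finitely many corrections from $v_0=0$, for every finite separable $W$ and every training sequence in which each member of $W$ occurs infinitely often, if and only if (iii) holds with $A$ symmetric.

*Proof.* Clearly (ii) implies (i).

Assume (iii), and suppose that a nonempty separable finite set is not solvable. By the minimax theorem, some convex combination $x$ of its members has $(x,Aw)\le0$ for every member $w$. Then $(x,Ax)\le0$. But $x\ne0$ by separability, a contradiction. Corollary 1 now gives (ii).

Assume (i). We derive (iii) in four steps.

*Step 1: a dual map.* For $x\ne0$ let

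$$N_x=\{w\in\Sigma:\ (x,\varphi(w))\le0\}.$$

Suppose that $x$ lies in the convex cone generated by $N_x$. By Carathéodory's theorem, it is a positive combination of linearly independent members of $N_x$. These form a separable set. The vector $v$ supplied for that set by (i) has $(x,v)>0$. But $v$ is a nonnegative combination of their corrections, so $(x,v)\le0$.

Thus the convex cone generated by $N_x$ is not the whole space, and it lies in a closed half-space. Choose a unit vector $\psi(x)$ with $(w,\psi(x))\le0$ on $N_x$. Since $N_x\cup N_{-x}=\Sigma$, any choice for $x$ is opposite to any choice for $-x$. Hence $\psi$ is uniquely determined, is odd, and is constant on rays. Furthermore, for $w\in\Sigma$,

$$(w,\psi(x))>0\ \Longrightarrow\ (x,\varphi(w))>0\ \Longrightarrow\ (w,\psi(x))\ge0. \tag{15}$$

The map $\psi$ is continuous. Indeed, let $x_k\to x\ne0$ and $\psi(x_k)\to u$. By (15), every $w$ with $(w,\psi(x))>0$ has $(w,u)\ge0$, so $u=\psi(x)$. Being odd and continuous, $\psi$ maps $\Sigma$ onto $\Sigma$, by the Borsuk-Ulam theorem.

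*Step 2: sums.* Suppose that $\psi(x)\ne-\psi(x')$. Then $x+x'\neq0$, and the set of $w$ with $(w,\psi(x))>0$ and $(w,\psi(x'))>0$ is nonempty. By (15), $(w,\psi(x+x'))\ge0$ on this set, and hence on its closure. Farkas' lemma shows that $\psi(x+x')$ is a nonnegative combination of $\psi(x)$ and $\psi(x')$.

*Step 3: subspaces.* For a subspace $U$ put $E(U)=\{0\}\cup\psi^{-1}(U)$. This is a closed set, stable under scalar multiplication. We show that it is a subspace when $\dim U\ge2$.

By Step 2, it suffices to consider nonzero $x,x'\in E(U)$ with $\psi(x')=-\psi(x)$. Choose $z$ such that $\psi(z)\in U$ is independent of $\psi(x)$. By Step 2, the vectors $x+tz$ and $x'-t'z$ are nonzero members of $E(U)$ for all $t,t'\ge0$.

For every $\varepsilon>0$ there are $t,t'\ge0$ with $|t-t'|<\varepsilon$ and

$$\psi(x+tz)\ne-\psi(x'-t'z).$$

Otherwise $t\mapsto\psi(x+tz)$ would be locally constant, whereas it starts at $\psi(x)$ and tends to $\psi(z)$. For such a pair, Step 2 puts $x+x'+(t-t')z$ in $E(U)$. Letting $\varepsilon\to0$ gives $x+x'\in E(U)$.

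*Step 4: linearity.* Since $\psi$ is onto, $E$ preserves strict inclusions, and $\dim E(U)\ge2$ for every plane $U$. Extending $U$ to a chain of subspaces of dimensions $2,3,\dots,d$ shows that $\dim E(U)=2$.

Because $d\ge3$, every line is the intersection of two distinct planes. Its image under $E$ is therefore a nonzero proper subspace of a plane, that is, a line. Thus $\psi$ induces a bijection of real projective space that carries projective lines onto projective lines.

By the fundamental theorem of projective geometry [14], such a bijection is induced by an invertible linear map $L$ when $d\ge3$. Hence $\psi(x)=\pm Lx/\|Lx\|$. The sign is constant by continuity, and we absorb it in $L$. By (15), $(L^{\mathsf T}w,x)>0$ implies $(\varphi(w),x)>0$. So $\varphi(w)$ is a positive multiple of $Aw$, where $A=L^{\mathsf T}$. Applying (i) to the single pattern $w$ gives $(w,Aw)>0$. This proves (iii).

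*Arbitrary order.* Suppose that (iii) holds with $A$ symmetric, and let $y$ separate $W$. Novikoff's argument applies in the inner product $(x,A^{-1}x')$. Each correction increases $(v,A^{-1}v)$ by at most a constant, and increases $(y,A^{-1}v)$ by at least a positive constant. The Cauchy-Schwarz inequality then bounds the number of corrections.

Conversely, convergence for every training sequence implies (i), and hence (iii). Suppose that $A$ is not symmetric. Write

$$(x,Ax')=\langle x,\;x'+Rx'\rangle ,$$

where $\langle\cdot,\cdot\rangle$ is the inner product given by the symmetric part of $A$, and $R\ne0$ is skew for this inner product. Lengths $|\cdot|$ and orthogonality will now refer to $\langle\cdot,\cdot\rangle$. There is an $R$-invariant plane $P$ on which $R$ is $\sigma>0$ times a quarter turn. Let $y$ be a unit vector orthogonal to $P$.

For a unit vector $\zeta\in P$, the vector $\zeta-2\sigma^{-2}R\zeta$ has product $1$ with $\zeta$ and product $-1$ with $\zeta+R\zeta$. By compactness, there are $0<\eta\le1$ and a finite set $\Xi$ of unit vectors in $P$ such that every $\zeta\in P$ admits a $\xi\in\Xi$ with

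$$\langle\xi,\zeta\rangle\ge\eta|\zeta|,\qquad\langle\xi,\zeta+R\zeta\rangle\le-\eta|\zeta| . \tag{16}$$

Let $W$ consist of the vectors $\xi+\tfrac\eta2y$, $\xi\in\Xi$, rescaled to lie on $\Sigma$. The functional $\langle\cdot,y\rangle$ separates $W$. Starting from zero, we always have $A^{-1}v=\zeta+\tau y$ with $\zeta\in P$. Put

$$Q=\eta|\zeta|-\tfrac\eta2\tau .$$

If $Q\ge0$, choose $\xi$ by (16). The response of the corresponding pattern is a positive multiple of

$$\langle\xi,\zeta+R\zeta\rangle+\tfrac\eta2\tau\le-Q\le0,$$

so that pattern is in error. Its correction adds $t(\xi+\tfrac\eta2y)$ to $A^{-1}v$, where $t$ is one of finitely many positive numbers. This increases $|\zeta|$ by at least $\eta t$, and hence increases $Q$ by at least $\tfrac34\eta^2t$.

Initially $Q=0$, so these corrections can make $Q$ as large as we please. One presentation of the whole of $W$ lowers $Q$ by at most a fixed amount. We may therefore alternate between raising $Q$ above that amount and presenting all of $W$. The resulting training sequence contains every pattern infinitely often and causes infinitely many corrections. ∎

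Remarks:

(1) The derivation of (iii) used (i) only for linearly independent sets. A rule not of the form (iii), such as the rule that adds the signs of the coordinates of $w$, therefore fails in every order on some set of at most $d$ independent patterns.

(2) Feedback alignment is commonly explained by the fact that the substitute error signal lies within a right angle of the true one [2]. For linear rules on a single threshold element with $d\ge3$, Theorem 3 gives the exact force of this condition. It is necessary and sufficient for worst-first correction to learn all finite separable sets. Unless the rule is also symmetric, some order of presentation on some such set drives the weights outward along a spiral. Hart and Mas-Colell [15] found a related need for an integrability condition in approachability theory.

## REFERENCES

[1] A. B. J. Novikoff, "On Convergence Proofs for Perceptrons," Technical Report, Stanford Research Institute (January 1963).

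[2] T. P. Lillicrap, D. Cownden, D. B. Tweed and C. J. Akerman, "Random Synaptic Feedback Weights Support Error Backpropagation for Deep Learning," *Nature Communications*, Vol. 7, 13276 (2016).

[3] S. Agmon, "The Relaxation Method for Linear Inequalities," *Canadian J. of Math.*, Vol. 6 (1954).

[4] A. J. Grove, N. Littlestone and D. Schuurmans, "General Convergence Results for Linear Discriminant Updates," *Machine Learning*, Vol. 43 (2001).

[5] H. H. Bauschke and T. T. Tung, "Finite Convergence of a Generalized Perceptron Algorithm," arXiv:2604.22265 (2026).

[6] J. Robinson, "An Iterative Method of Solving a Game," *Annals of Math.*, Vol. 54 (1951).

[7] J. M. Danskin, "Fictitious Play for Continuous Games Revisited," *International J. of Game Theory*, Vol. 10 (1981).

[8] A. Bernard and A. El Kharroubi, "Régulations déterministes et stochastiques dans le premier 'orthant' de $\mathbb R^n$," *Stochastics and Stochastics Reports*, Vol. 34 (1991).

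[9] J. G. Dai and R. J. Williams, "Existence and Uniqueness of Semimartingale Reflecting Brownian Motions in Convex Polyhedrons," *Theory of Probability and Its Applications*, Vol. 40 (1995).

[10] R. J. Williams, "An Invariance Principle for Semimartingale Reflecting Brownian Motions in an Orthant," *Queueing Systems*, Vol. 30 (1998).

[11] H. Tanaka, "Stochastic Differential Equations with Reflecting Boundary Condition in Convex Regions," *Hiroshima Math. J.*, Vol. 9 (1979).

[12] C. Costantini, "The Skorohod Oblique Reflection Problem in Domains with Corners and Application to Stochastic Differential Equations," *Probability Theory and Related Fields*, Vol. 91 (1992).

[13] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Chapter 3 (Academic Press, Boston, 1992).

[14] E. Artin, *Geometric Algebra*, Chapter II (Interscience, New York, 1957).

[15] S. Hart and A. Mas-Colell, "A General Class of Adaptive Strategies," *J. of Economic Theory*, Vol. 98 (2001).
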